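# A Randomized $2^{\mathrm{poly}(1/\epsilon)}\,n\log n$ Time Approximation Scheme for Single Depot Capacitated Vehicle Routing in the Euclidean Plane

Claude

*Autonomous unpublished manuscript*

**Abstract** Capacitated vehicle routing asks for tours of minimum total length that serve $n$ unit-demand customers, where every tour contains a depot and serves at most $k$ customers. For one depot in the Euclidean plane and arbitrary $k$, we give a randomized algorithm that finds a solution of expected length at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{\mathrm{poly}(1/\epsilon)}n\log n$ on a real RAM. The best published bound is $n^{f(\epsilon)\log\log n}$. With a set $D$ of depots our running time is $2^{\mathrm{poly}(|D|/\epsilon)}n\log n$. Both algorithms become deterministic if $n\log n$ is replaced by a polynomial of absolute constant degree.

**Keywords** Geometric algorithms · Approximation schemes · Vehicle routing · Relative entropy

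## 1 Introduction

The study of vehicle routing goes back to Dantzig and Ramser [6]. Its Euclidean version contains the traveling salesman problem (TSP). For TSP in the plane, Arora [2] and Mitchell [13] gave polynomial time approximation schemes (PTAS), and Rao and Smith [14] reduced the running time to $2^{\mathrm{poly}(1/\epsilon)}n\log n$. We prove a bound of the same form in the presence of a vehicle capacity.

**Capacitated vehicle routing problem.** An instance of CVRP has $n\ge2$ customers, a set $D$ of depots and a capacity $k$. A tour is a closed walk through a depot, and it may serve at most $k$ of the customers on it. Every customer must be served. OPT denotes the least total Euclidean length of the tours.

**Approximation algorithms.** For one depot in the plane, Haimovich and Rinnooy Kan [9] gave a PTAS for $k=O(\log\log n)$. Asano et al. [3] handled $k=O(\log n/\log\log n)$ and $k=\Omega(n)$, and Adamaszek, Czumaj and Lingas [1] handled $k\le 2^{\log^{\delta(\epsilon)}n}$. Cardon et al. [4] treated few depots and small capacity.

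Das and Mathieu [7] gave the first scheme for all $k$. It runs in time $n^{\log^{O(1/\epsilon)}n}$ and allows any number of depots. For one depot, Jayaprakash and Salavatipour [11] improved the time to $n^{O(\log^6n/\epsilon^5)}$, and Sitters [15] improved it to $n^{f(\epsilon)\log\log n}$. These papers leave open whether there is a PTAS for all $k$.

**Our results.** Running times refer to a real RAM with unit-cost floor, logarithm and exponential. Demands are unit, the capacity is arbitrary, and the capacity is never exceeded.

**Theorem 1** (Main Theorem—Single Depot) *For CVRP in the Euclidean plane with one depot, a randomized algorithm finds a solution of expected length at most $(1+\epsilon)\mathrm{OPT}$ in time $2^{(1/\epsilon)^{O(1)}}n\log n$. A deterministic algorithm achieves ratio $1+\epsilon$ in time $2^{(1/\epsilon)^{O(1)}}n^{O(1)}$.*

**Theorem 2** (Main Theorem—Multiple Depots) *For CVRP in the Euclidean plane with depot set $D$, where each tour returns to the depot it left, both statements of Theorem 1 hold with $(1/\epsilon)^{O(1)}$ replaced by $(|D|/\epsilon)^{O(1)}$.*

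An exponential dependence on $1/\epsilon$ is to be expected: under Gap-ETH, even TSP in the plane has no $2^{o(1/\epsilon)}n^{O(1)}$ time scheme [12]. Theorem 2 does not supersede [7] when the number of depots is large.

In higher dimensions our method gives a quasipolynomial bound.

**Theorem 3** *Fix $d\ge3$ and $\delta>0$. CVRP in $\mathbb R^d$ can be approximated within $1+\epsilon$ in time $\exp\big((|D|/\epsilon)^{O(1)}(\log n)^{(d-1)/2+\delta}\big)$, with constants depending on $d$ and $\delta$.*

**Where previous approaches fail.** Sitters [15] reduces CVRP to a routing problem with a bounded number of path types. His dynamic program stores a rounded number of paths at each of $\Theta(\log n)$ portals of a box. Even one bit per portal would give polynomially many configurations per box. For time $n\log n$, a box near $m$ points should have a description of only $o(\log m)$ bits, although a polynomial number of paths may cross it.

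**Overview of our approach.** We cut each side of such a box into about $(\log m)^{2/3}$ intervals and store one rounded count per interval. Inside an interval we do not store where the paths cross. We *predict* it from a traveling salesman tour of the input, and pay the transportation cost of repairing the prediction.

A poor prediction at one scale uses up relative entropy. By the chain rule, little relative entropy is available over all scales together, so the repairs are cheap. The single exponential dependence on $1/\epsilon$ comes from a reduction that needs only $\mathrm{poly}(1/\epsilon)$ path types.

**Related techniques.**

- Random dissections and patching are due to Arora [2]. Locally varying portal precision appears in [12].
- Rounding loads to thresholds and removing a run of consecutive customers from an overloaded tour come from [7].
- The reduction to bounded distances originates in [1], and we use the form given in [15].
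- From [15] we also take tour types with one aggregate capacity constraint each, and the idea of restoring flow conservation after the dynamic program. Our colored paths problem is a version of the general $m$-paths problem defined there.
- We use the quadtree bound on transportation cost [5,10] and heavy paths [16].

## 2 Preliminaries

We prove Theorem 2, which contains Theorem 1. We assume $\epsilon\le1/4$ and obtain ratio $1+O(\epsilon)$. We write poly for $(|D|/\epsilon)^{O(1)}$, and $|\cdot|$ for the length of a segment, graph or solution. The base of $\log$ is 2.

Let $\mathbf 1_p$ be the unit vector of a point $p$. For a directed multigraph $H$, let $\partial H=\sum_{(p,q)\in H}(\mathbf 1_q-\mathbf 1_p)$. If $v$ has sum zero, its *transport norm* $\|v\|$ is the least Euclidean cost of a flow with divergence $v$. For integral $v$ it is attained by a multigraph on the support of $v$. A *link* is a pair of opposite arcs, so it has divergence zero.

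**Lemma 1** [8] *For fixed $d$, any $m$ points in a $d$-dimensional cube of side $\ell$ have a spanning tree of length $O(\ell m^{1-1/d})$.*

**Definition 1** *(Colored paths)* An instance consists of customers, partitioned into *classes*, and *colors* $t=1,\dots,T$. Color $t$ has endpoints $a_t,b_t$ and a multiplicity $m_t\ge1$. A solution has $m_t$ paths from $a_t$ to $b_t$ for every $t$, and each customer is served by one path through it. Its *load matrix* $y$ gives the number $y_{t,c}$ of customers of class $c$ served by color $t$.

The instance is *$(s,U)$-bounded* if it has at most $s$ colors and at most $s$ classes, and its customers and endpoints satisfy
$$\mathrm{diameter}\cdot\sum_t m_t+\mathrm{MST}\le 2^sU,$$
where MST is the length of their minimum spanning tree.

Throughout, $s$ is a power of two exceeding a suitable absolute constant, and $\eta=s^{-3}$.

## 3 The Algorithm

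The steps are defined in the subsections below.

> **Algorithm** Routing Scheme
>
> 1. Split the input into sub instances (Sect. 3.1).
> 2. For each sub instance and each plan from Lemma 3:
>    - (a) Preprocess the colored paths instance of the plan (Sect. 3.2).
>    - (b) Compute a list of structured solutions (Sects. 3.4 and 4).
>    - (c) Take the cheapest one whose load matrix admits a correction, if there is one. Convert it to paths and apply the correction (Lemma 4).
>    - (d) Turn the paths into feasible tours (Lemma 5).
> 3. Output the shortest set of tours found for each sub instance.

### 3.1 Sub Instances and Plans

The four lemmas of this subsection are proved in Sect. 6.

**Sub instances.** Let $r(x)$ be the distance from $x$ to the nearest depot. Customers with $r=0$ are served at no cost. Put $a=|D|/\epsilon$ and draw $\omega$ uniformly from $[0,1)$. For $i\in\mathbb Z$ let
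$$\rho_i=e^{a(i+\omega)},\qquad \Omega_i=\{x:r(x)<\rho_i\}.$$
A *sub instance* consists of the customers of $\Omega_{i+1}\setminus\Omega_i$ in one connected component of $\Omega_{i+1}$, together with the depots in that component.

**Lemma 2** *The optima of the sub instances have expected sum at most $(1+O(\epsilon))\mathrm{OPT}$.*

From now on $n$, $r$ and OPT refer to one sub instance. After scaling, all its customers have $r\ge1$, and its diameter is at most $\Delta_0=2|D|e^a$.

Let $F$ be the length of a minimum spanning forest of the customers with at most $|D|$ trees, and let $U=\max(F,n/k,1)$. Then
$$U\le\mathrm{OPT}=O(|D|\Delta_0U).\tag{1}$$
For the lower bound, shortcut the tours of each depot to a path, and note that every nonempty tour has length at least 2. For the upper bound, cut the doubled trees into runs of at most $k$ customers.

**Plans.** Put $\bar r=\max(r,1)$, $\lambda=\epsilon^2$ and $\mu=\epsilon^3$. The *net* $\mathcal N$ consists of the depots and, for each integer $0\le i\le\log\Delta_0$, the points of a grid of spacing $\mu2^i$ that have $r\le2^{i+2}$. It has poly points and diameter $O(\Delta_0)$. Every $x$ in the convex hull of the sub instance is within $\mu\bar r(x)$ of it.

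Let $q=|\mathcal N|(\lceil1/\mu\rceil+2)+2$. An *itinerary* $\theta$ is a closed polygon on $\mathcal N$ with at most $q$ edges, which starts at a depot and has a vertex with $r\ge1/2$. If $R_\theta$ is the maximum of $\bar r$ over its vertices, then $|\theta|\ge R_\theta\ge1$.

**Definition 2** *(Plan)* A *plan* is a list of itineraries $\theta$ with multiplicities $m_\theta$. In its colored paths instance, each edge $(z,z')$ of each listed $\theta$ is a color with endpoints $z,z'$ and multiplicity $m_\theta$. A customer is *eligible* for this color if it is within $2\lambda\bar r(z)$ of $z$.

A solution *fits* the plan if every customer is eligible for its color, and the colors of each $\theta$ together serve at most $km_\theta$ customers.

**Lemma 3** *One can enumerate $2^{\mathrm{poly}}$ plans, each with at most poly colors and with multiplicities at most $2^{\mathrm{poly}}U$, such that some solution of length at most $(1+O(\epsilon))\mathrm{OPT}$ fits one of them.*

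**Classes and corrections.** Fix a plan with $T$ colors. Cut the Euler tours of the doubled forest into at most $2T^2/\epsilon+|D|$ *chunks* of length at most $\epsilon F/T^2$. Assign each customer to one chunk containing it. Two customers are in the same class if they have the same chunk and the same eligible colors.

Since $T$ discs produce $O(T^2)$ membership patterns, there are at most poly classes. The instance is therefore $(s,U)$-bounded for some $s=\mathrm{poly}$ with $s\ge1/\epsilon$.

Suppose a load matrix $y$ is positive only on eligible pairs. A *correction* of $y$ selects, for some ordered pairs of colors $(t,t')$, one class $c$ with $y_{t',c}>0$. It moves at most $y_{t,c}/T$ customers of that class from $t$ to $t'$. After all moves, each itinerary $\theta$ must serve at most $km_\theta$ customers.

**Lemma 4** *In time $2^{\mathrm{poly}}$ one can find a correction of $y$ if one exists. Applying it adds length at most $2\epsilon F$ and gives a solution that fits the plan. A correction exists if $y$ is entrywise within a factor $1+\eta$ of the load matrix of a fitting solution.*

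**Lemma 5** *A solution $S$ that fits a plan from Lemma 3 can be turned into feasible tours of length at most $(1+O(\epsilon))|S|$ in time $2^{\mathrm{poly}}n\log(2n)$.*

The rest of this section and Sects. 4 and 5 concern an arbitrary $(s,U)$-bounded colored paths instance.

### 3.2 Preprocessing

**Perturbation.** Replace $a_t$ by $m_t$ *sources* and $b_t$ by $m_t$ *sinks*, all of color $t$. These are the *terminals*, and each path has its own source and sink. Fix one source $o_t$ of each color. Let $P$ be the set of customers and terminals, and let $N=|P|$.

Round $P$ to a grid of spacing $g=\eta U/N$. Then shift the $j$th point horizontally by $jg/N$, for $0\le j<N$. The points are now distinct. Each meets at most two path edges, so the length of any solution changes by $O(\eta U)$.

Scale all lengths, including $U$, by $N/g$. Translate so that $P\subseteq\{0,\dots,\Delta-1\}^2$, with $\Delta=2^J$ minimal. Then $J=O(s+\log N)$.

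Compute a tour $\Gamma$ of $P$ by doubling and shortcutting a minimum spanning tree. Let $\ell_p$ be the total length of the two edges of $\Gamma$ at $p$, plus $\Delta$ if $p$ is a terminal. Boundedness gives
$$\sum_{p\in P}\ell_p=O(2^sU).\tag{2}$$

**Randomized dissection.** Choose a shift $\xi$ uniformly from $\{0,\dots,\Delta-1\}^2$. For each integer $j\le J$, the *cells of level $j$* are the half-open squares of the grid $\xi+2^j\mathbb Z^2$. A *box* is a cell of level $0,\dots,J$ that contains a point of $P$.

The boxes form a tree once we add a *root* above the at most four boxes of level $J$. Each leaf contains one point. For $p\ne p'$ in a common box, $\operatorname{sep}(p,p')$ is the side of the smallest box containing both. We set $\operatorname{sep}(p,p)=0$.

Write $cQ$ for the square concentric with $Q$ and $c$ times as wide. For a box $Q$ define
$$N_Q=|P\cap11Q|,\qquad i_Q=1+\lfloor\log N_Q\rfloor,\qquad w(Q)=\sum_{p\in P\cap11Q}\min\Big(1,\frac{\ell_p}{\operatorname{side}Q}\Big).$$
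For the root put $N_Q=N$. We call $i_Q$ the *rank* of $Q$. Ranks do not decrease towards the root, and
$$\sum_QN_Q=O(NJ).\tag{3}$$

**Portals.** The *heavy* child of a box is the one with the most points, with ties broken by a fixed rule. The other children are *light*. Following heavy children from $Q$ leads to a point $\operatorname{rep}Q$. A nonempty cell of level at most 0 is represented by its only point.

For $p\in P\cap Q$, let $\pi_Q(p)$ be the representative of the cell containing $p$ that lies $\lceil\log(i_Q^2/\eta)\rceil$ levels below $Q$. These representatives form the set $\Pi_Q$ of *portals*. Thus $\operatorname{rep}Q\in\Pi_Q$ and $|\Pi_Q|\le4i_Q^4/\eta^2$. The root has no portals.

### 3.3 Predictions

**Definition 3** *(Side tree)* Let $\sigma$ be a side of a box $Q$: north, south, east or west. The inner nodes of the *side tree* of $(Q,\sigma)$ are the boxes $B\subseteq Q$ that touch this side. The children of an inner node $B$ are:

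- its child boxes that touch the side;
- one leaf $(B,C)$, called a *stop*, for each nonempty cell $C\subset B$ of side $\eta\operatorname{side}B$.

The stop $(B,C)$ has weight $w(B)$. For a node $x$, let $W(x)$ be the total weight of the stops in its subtree, and define
$$\operatorname{pred}(x)=\sum_{\text{stops }(B,C)\text{ in the subtree of }x}\frac{w(B)}{W(x)}\,\mathbf 1_{\pi_Q(\operatorname{rep}C)}.$$

Put $h_Q=\lceil\log(i_Q^{2/3}/\eta)\rceil$. The *frontier* of the side tree consists of the inner nodes of depth $h_Q$ and the stops of inner nodes of smaller depth. The *thresholds* of $Q$ are 0 and the powers of $1+\eta/i_Q^2$ in $[1,N_Q]$. A *side vector* of $Q$ is a vector
$$\sum_{x\text{ in the frontier}}\tilde\nu(x)\,\big(\operatorname{pred}(x)-\mathbf 1_{\operatorname{rep}Q}\big)$$
for some side $\sigma$ and some thresholds $\tilde\nu(x)$.

We make vectors integral by systematic rounding. Let $z$ be a real vector on $\Pi_Q$ with integer sum. List the portals in depth-first order of the dissection, and let $Y_0=0,Y_1,\dots$ be the prefix sums of $z$. A *rounding* of $z$ has entries $\lfloor Y_j+\zeta\rfloor-\lfloor Y_{j-1}+\zeta\rfloor$ for some $\zeta\in[0,1)$. There are at most $|\Pi_Q|+1$ roundings, and they all have the same sum as $z$.

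**Definition 4** *(Admissible imbalances)* Let $c_Q^t$ be the number of sources minus the number of sinks of color $t$ in $Q$. The family $\mathcal V_Q^t$ consists of all roundings of all vectors
$$c_Q^t\mathbf 1_{\operatorname{rep}Q}\pm z_1\pm\dots\pm z_{16},$$
where $z_1,\dots,z_{16}$ are side vectors of $Q$. For the root, $\mathcal V_Q^t=\{0\}$.

For a leaf with point $p$, the only admissible imbalance is $c_Q^t\mathbf 1_p$.

### 3.4 Structured Solution

Let $\kappa=\eta^{-9}$. Below, $Q'$ ranges over the children of $Q$.

**Definition 5** *(Structured)* A *structured solution* assigns a color to every customer. For every color $t$ and tree node $Q$ it specifies:

- a vector $v_Q^t\in\mathcal V_Q^t$;
- a set $Z_Q^t\subseteq\Pi_Q\cup\{o_t\}$ of at most $\kappa$ points, partitioned into *groups*;
- if $Q$ is not a leaf, a directed multigraph $H_Q^t$ with at most $\kappa$ arcs on $\Pi_Q\cup\bigcup_{Q'}\Pi_{Q'}\cup\{o_t\}$.

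These must satisfy three conditions.

1. At a leaf with point $p$, $Z_Q^t\subseteq\{p\}$, with equality if $p$ has color $t$.
2. At the root, $Z_Q^t=\{o_t\}$.
3. At a non-leaf, form the *local graph* from $H_Q^t$ by ignoring directions and adding a clique on each group of each child. In this graph, each group of $Z_Q^t$ lies in one component, and every point of every $Z_{Q'}^t$ is connected to some point of $Z_Q^t$.

The *cost* of the structured solution is
$$\sum_t\ \sum_{Q\text{ not a leaf}}\Big(|H_Q^t|+\Big\|v_Q^t-\sum_{Q'}v_{Q'}^t-\partial H_Q^t\Big\|\Big).\tag{4}$$

**Theorem 4** (Structure Theorem) *Let $S$ be a solution of an $(s,U)$-bounded instance. For each shift there is a structured solution with the load matrix of $S$, such that the expected cost is at most $|S|+O(|S|+U)/s$.*

**Theorem 5** (Dynamic Program) *In time $2^{s^{O(1)}}N\log N$ one can compute an implicit list of at most $2^{s^{O(1)}}N$ structured solutions, with their costs and load matrices, that has the following properties.*

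1. *For every structured solution, some listed one has no larger cost and a load matrix that agrees entrywise within a factor $1+\eta$.*
2. *Within the same time bound, any one listed solution can be converted into a solution of the colored paths instance. This solution has the same load matrix, and its length is at most the cost plus $O(\eta U)$.*

## 4 The Dynamic Program

This section proves Theorem 5. Call a quantity *small at $Q$* if it is at most
$$\exp\big(s^{O(1)}\,i_Q^{2/3}\log(2i_Q)\big).$$
Since $i^{2/3}\log(2i)=O(i^{3/4})$, Young's inequality shows that such a quantity is at most $2^{s^{O(1)}}N_Q$. By (3), it suffices to spend small time at each node.

**The table specification.** The *configuration* of $Q$ consists of $v_Q^t$, $Z_Q^t$ and its groups, for all $t$. A frontier has $s^{O(1)}i_Q^{2/3}$ nodes, and there are $O(i_Q^3/\eta)$ thresholds. Hence the number of configurations is small at $Q$. So is the number of choices for the graphs $H_Q^t$.

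Rounding loads at every level would accumulate too much error, so we combine the nodes in a different order. Define the *order* of $Q$ as $b=1+\lfloor\log|P\cap Q|\rfloor$, so that $b\le i_Q$. At most one child has the same order as its parent. The tree therefore splits into maximal descending paths of constant order, called *chains*.

A *segment* is a subpath of a chain. Its *piece* consists of its nodes and all subtrees of lower order attached to them. The table of a segment is indexed by:

- the configuration of its top node;
- the configuration of the next node of the chain below it, if there is one;
- the load matrix of the piece, with each nonzero entry rounded down to a power of $1+\gamma_b$, where $\gamma_b=\eta/(10b^3)$.

For each index we keep the cheapest partial solution found. We store its cost, its exact load matrix, and pointers to the entries it was built from.

**The recurrence.** Process the chains by increasing order. For a single node, try all configurations, all graphs $H_Q^t$, and all entries in the completed tables of its children of lower order. At a leaf containing a customer, try all colors. Check Definition 5, and evaluate the terms of (4) by minimum cost flow. To merge two adjacent segments, try all pairs of entries that agree on the shared configuration.

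Call a node *active* if it is a leaf or has a child of lower order. A chain of order $b$ has fewer than $2^b$ active nodes, and its bottom node is active. Working upwards, first merge each inactive node into the segment below it. These merges do not change rounded load matrices, so they add no error to that of the active node. Then merge the remaining segments along a balanced binary tree of depth at most $b$.

Fix a structured solution. By induction, each table has an entry with the same boundary configurations, no larger cost, and approximately the same loads. Adding matrices does not increase the largest entrywise error factor. Keeping one entry per index multiplies that factor by at most $1+\gamma_b$. A path from a leaf to the root meets at most one chain of each order, so the final factor is at most
$$\prod_{b\ge1}(1+\gamma_b)^{b+1}\le1+\eta.$$
The table of the root chain is the required list.

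**The runtime.** A merge takes time that is small at its top node. A node of order $b$ is the top of $O(b)$ merges.

Computing $\Gamma$ takes time $O(N\log N)$. The boxes, their neighbors, and the values $N_Q$ and $w(Q)$ can be computed level by level in time $O(NJ)$. For each direction $\sigma$, the value $W(B)$ depends only on $B$, and it is computed bottom-up. To compute a prediction it suffices to descend to the depth that defines $\Pi_Q$, since every deeper box maps to a single portal. This takes time that is small at $Q$.

**Recovering the paths.** For color $t$, take all graphs $H_Q^t$ together with integral optimal transports for the norms in (4). The divergence of this multigraph telescopes to the sinks minus the sources. By induction on Definition 5, each group is connected, and each point of color $t$ in $Q$ is connected to $Z_Q^t$. Thus all points of color $t$ lie in the component of $o_t$.

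Add a vertex with arcs to the sources and from the sinks. An Euler tour of the resulting component splits into $m_t$ walks that cover all points of color $t$. Shortcut these walks and undo the perturbation. Each node contributes $s^{O(1)}N_Q$ arcs, counted with multiplicity, so (3) bounds the time. ∎

## 5 Proof of the Structure Theorem (Theorem 4)

Fix $S$ and put $\Lambda=|S|+U$. A *half-edge* $(p,e)$ is an edge $e$ with a chosen end $p$. It *leaves* $Q$ if $p\in Q$ and the other end of $e$ is not in $Q$. An edge is *cut at level $j$* if its ends lie in different boxes of that level.

### 5.1 Charging Lemmas

A quantity is *known at level $j$* if it is a function of $\xi\bmod2^j$. The ranks, portals and side trees of the boxes of level $j$ are known at level $j$. Given $\xi\bmod2^j$ with $j<J$, each grid line of level $j$ is also a line of level $j+1$ with probability $1/2$.

**Lemma 6** *Fix an edge $e$ between points of $P$. Let $g_j\ge0$ be known at level $j$, and suppose that $\sum_{j=0}^Jg_j\le G$ for every shift. Then*
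$$\mathbb E\sum_{j:\ e\text{ is cut at level }j}2^jg_j\le\sqrt2\,G\,|e|.$$

*Proof* Let $X_j$ be $2^j$ times the number of lines of level $j$ that separate the ends of $e$. This is a martingale with $X_0\le\sqrt2|e|$. If $e$ is cut at level $j$, then $X_j\ge2^j$. Finally,
$$\mathbb E\sum_jX_jg_j=\mathbb E\Big[X_J\sum_jg_j\Big]\le GX_0.\qquad∎$$

**Lemma 7** *Let $\alpha\ge0$ be nonincreasing and put $G=\sum_{i\ge1}\alpha(i)$. For every shift and every $p\in P$,*
$$\sum_{B:\ p\text{ is in a light child of }B}\alpha(i_B)\le G,\qquad \sum_{Q\ni p}\alpha(i_Q)\frac{\operatorname{sep}(p,\operatorname{rep}Q)}{\operatorname{side}Q}\le2G,$$
*and*
$$\sum_{Q\ni p}\frac{\operatorname{sep}(p,\pi_Q(p))}{\operatorname{side}Q}=O(\eta).$$

*Proof* The $m$th smallest box in the first sum contains at least $2^m$ points, so its rank is at least $m$.

If $p\ne\operatorname{rep}Q$, then $\operatorname{sep}(p,\operatorname{rep}Q)=\operatorname{side}B$ for a box $B\subseteq Q$ of the first sum. For fixed $B$, the corresponding terms are bounded by a geometric series with sum $2\alpha(i_B)$.

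For the last sum, write $\pi_Q(p)=\operatorname{rep}B$, where $B$ is the cell that defines this portal. The term vanishes unless $B$ is a box. All $Q$ that give the same $B$ satisfy $\operatorname{side}B/\operatorname{side}Q\le\eta/i_B^2$, so these ratios sum to at most $2\eta/i_B^2$. Now apply the second bound with $\alpha(i)=2\eta/i^2$. ∎

These lemmas imply that, for every fixed half-edge $(p,e)$,
$$\mathbb E\sum_{Q:\ (p,e)\text{ leaves }Q}\Big(\operatorname{sep}(p,\pi_Q(p))+\frac{\eta}{i_Q^2}\operatorname{sep}(p,\operatorname{rep}Q)+\eta\min(\operatorname{side}Q,|e|)\Big)=O(\eta|e|).\tag{5}$$
For the third term, the levels with $2^j\le|e|$ form a geometric series. For the other levels, apply Lemma 6 with $g_j=\eta|e|/2^j$.

**Lemma 8** *Every box has $w(B)\ge1$. For every $i\ge1$ and every shift,*
$$\sum_{B:\ i_B\le i}w(B)\operatorname{side}B=O(i\,2^sU).$$

*Proof* A terminal in $11B$ contributes 1 to $w(B)$. If there is no such terminal, then $\Gamma$ travels from $B$ to the outside of $11B$. In that case $\sum_{p\in11B}\ell_p\ge\operatorname{side}B$, and again $w(B)\ge1$.

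Suppose $i_B\le i$. Since $N_B<2^i$, the points with $\ell_p\le2^{-i-1}\operatorname{side}B$ contribute at most $1/2$ to $w(B)$. We may omit them at the cost of a factor 2.

A point $p$ lies in $11B$ for at most 121 boxes per level. Its remaining contribution is
$$O\Big(\sum_{j:\ 2^j<2^{i+1}\ell_p}\min(2^j,\ell_p)\Big)=O(i\,\ell_p).$$
Sum over $p$ and use (2). ∎

### 5.2 Straightening the Paths

We first modify $S$ so that the weights $w$ bound the number of its edges at every scale. Let $M=s/\eta$, and let $\ell(e)$ be the least power of two that is at least $|e|$.

**Lemma 9** *There are a forest $X$ on $P$ of length $O(\Lambda/M)$ and a set of skipped customers, both independent of the shift, with the following properties.*

1. *Each skipped customer is joined in $X$ to an unskipped customer of its color.*
2. *After the paths are shortcut past the skipped customers, every box $B$ contains fewer than $36Mw(B)$ of their half-edges $(p,e)$ with $\ell(e)=\operatorname{side}B$.*

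*Proof* Use the unshifted dyadic grids with sides $1,2,\dots,\Delta$. For a square $A$ of side $\ell$ in these grids, put $g(A)=\sum_{p\in P\cap7A}\min(\ell,\ell_p)$.

We claim that $P\cap5A$ can be connected by a graph on $P$ of length $O(g(A))$. Take the edges of $\Gamma$ of length at most $\ell$ with both ends in $7A$. Their total length is at most $g(A)$. Each resulting component that meets $5A$ contributes at least $\ell$ to $g(A)$. Indeed, following $\Gamma$ from $5A$, we meet an edge longer than $\ell$, or leave $7A$, or reach a terminal. So there are at most $g(A)/\ell$ such components, and joining them costs $O(\ell)$ each.

Call $A$ *crowded* if $5A$ meets $P$ and the paths have length at least $Mg(A)$ inside $A$. Let $X$ be a spanning forest of the union of the connecting graphs of all maximal crowded squares. These squares are disjoint, so $|X|=O(\Lambda/M)$. In each component of $X$, keep one customer of each color that occurs there and skip the other customers. This gives property 1.

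Now suppose a box $B$ of side $\ell$ contains $K\ge36Mw(B)$ half-edges as in property 2. Each such edge replaces a subpath of length more than $\ell/2$. For each half-edge $(p,e)$, take the portion of length $\ell/4$ of this subpath that starts at $p$.

These portions do not overlap along the paths, and they lie within $\ell/4$ of $B$. That region meets at most nine grid squares of side $\ell$. One of them, $A$, therefore contains length at least $K\ell/36$.

We have $B\subseteq5A$ and $7A\subseteq11B$. Hence $g(A)\le\ell w(B)$, and $A$ is crowded. All points of $B$ then lie in one component of $X$, so $B$ has at most $T$ unskipped customers. It also has at most $w(B)$ terminals. Thus $K\le2(T+w(B))<36Mw(B)$, a contradiction. ∎

Let $E_t$ be the set of arcs of the shortcut paths of color $t$. Form $G_t$ from $E_t$ by adding, as links, a path through the sources of color $t$ and the components of $X$ that contain a customer of color $t$. Then $G_t$ is connected and contains all points of color $t$. Also
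$$\sum_t|G_t|\le|S|+O(\eta\Lambda).\tag{6}$$
The *true imbalance* of a node $Q$ is
$$u_Q^t=\sum_{(p,p')\in E_t,\ p\in Q,\ p'\notin Q}\mathbf 1_p\ -\sum_{(p',p)\in E_t,\ p\in Q,\ p'\notin Q}\mathbf 1_p.$$
Its entries sum to $c_Q^t$, and it is zero at the root. Moreover, $u_Q^t-\sum_{Q'}u_{Q'}^t$ is the divergence of the arcs of $E_t$ that join different children of $Q$.

### 5.3 The Entropy Bound

Fix a color $t$, a direction $\sigma$, and either the tails or the heads of the arcs of $E_t$. In this subsection we count only these half-edges.

For a box $B$, let $\nu(B)$ be the number of half-edges $(p,e)$ such that $p\in B$, $\ell(e)\le\operatorname{side}B$, and the other end of $e$ lies beyond the line through side $\sigma$ of $B$.

Each of these half-edges passes to one child of $B$ in the side tree of $(B,\sigma)$.

- If $\ell(e)=\operatorname{side}B$, it passes to the stop $(B,C)$ with $p\in C$.
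- Otherwise it passes to the child box containing $p$. This child touches the side, because $|e|\le\operatorname{side}B/2$.

Write $\nu(x)$ for the number passing to $x$. For a child box this agrees with the definition above. All these counts are known at the level of $B$.

With $x$ ranging over the children of $B$ in the side tree, put $\hat\nu(x)=\nu(B)W(x)/W(B)$ and
$$\operatorname{dev}(B)=\sum_x|\nu(x)-\hat\nu(x)|,\qquad \operatorname{KL}(B)=\sum_x\nu(x)\ln\frac{\nu(x)}{\hat\nu(x)}.$$
Logarithmic terms with a zero count are taken to be zero.

**Lemma 10** *For every $i\ge1$,*
$$\mathbb E\sum_{B:\ i_B\le i}\operatorname{KL}(B)\operatorname{side}B=O\big((s+\log i)\Lambda\big).$$

*Proof* Let $f$ be a function on boxes such that $f(B)$ is known at the level of $B$. Let $\nabla f(B)$ be $f(B)$ minus the sum of $f$ over the child boxes that touch side $\sigma$ of $B$. Define
$$\mathcal L(f)=\mathbb E\sum_{B:\ i_B\le i}\nabla f(B)\operatorname{side}B.$$

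We claim that $\mathcal L$ is monotone in $f$. Collect the terms containing $f(B)$ for a box of level $j<J$, and condition on $\xi\bmod2^j$. The coefficient of $f(B)\operatorname{side}B$ is
$$[\,i_B\le i\,]-2\Pr\big[B\text{ touches side }\sigma\text{ of its parent, and the parent has rank}\le i\big].$$
The conditional probability is at most $1/2$, and it is zero if $i_B>i$. So the coefficient is nonnegative. At level $J$ there is no negative term. This proves the claim.

For a node $x$ of a side tree, put
$$\Phi(x)=\nu(x)\ln\frac{36MW(x)}{\nu(x)}.$$
Expanding the logarithms gives the chain rule $\operatorname{KL}(B)=\Phi(B)-\sum_x\Phi(x)$. By Lemma 9, $\Phi\ge0$ at every stop. Hence $\operatorname{KL}(B)\le\nabla\Phi(B)$.

For any $Y\ge1$, the inequality $\ln z\le z$ gives $\Phi\le\nu\ln Y+36MW/Y$. By monotonicity, the expectation in the lemma is at most
$$\mathcal L(\Phi)\le\mathcal L(\nu)\ln Y+\frac{36M}{Y}\,\mathcal L(W).$$

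The number $\nabla\nu(B)$ counts half-edges with $p\in B$ and $\ell(e)=\operatorname{side}B$. Thus $\mathcal L(\nu)\le\sum_{e\in E_t}\ell(e)=O(\Lambda)$. Also $\nabla W(B)\le\eta^{-2}w(B)$, so Lemma 8 gives $\mathcal L(W)=O(\eta^{-2}i\,2^sU)$. Take $Y=36M\eta^{-2}i\,2^s$. ∎

**Lemma 11** $\displaystyle\mathbb E\sum_Bi_B^{-2/3}\operatorname{dev}(B)\operatorname{side}B=O(s\Lambda)$.

*Proof* Let $L(B)$ be the number of half-edges counted in $\nu(B)$ that do not pass to the heavy child of $B$. We use the standard bound of Hellinger distance by relative entropy,
$$\sum_x\Big(\sqrt{\nu(x)}-\sqrt{\hat\nu(x)}\Big)^2\le\operatorname{KL}(B),$$
and the inequality $|a-b|\le2\sqrt a\,|\sqrt a-\sqrt b|+(\sqrt a-\sqrt b)^2$.

The differences $\nu(x)-\hat\nu(x)$ sum to zero. Hence omitting the heavy child from $\operatorname{dev}(B)$ loses at most a factor 2. By Cauchy–Schwarz and the AM–GM inequality,
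$$\operatorname{dev}(B)\le4\sqrt{L(B)\operatorname{KL}(B)}+2\operatorname{KL}(B)\le2\,i_B^{-1/2}L(B)+4\,i_B^{1/2}\operatorname{KL}(B).$$

A half-edge $(p,e)$ counted in $L(B)$ leaves $B$. Moreover, either $\ell(e)=\operatorname{side}B$, which happens at only one level, or $p$ lies in a light child of $B$. Lemmas 6 and 7, with $\alpha(i)=i^{-7/6}$, therefore give
$$\mathbb E\sum_Bi_B^{-7/6}L(B)\operatorname{side}B=O(\Lambda).$$
For the other term, summation by parts and Lemma 10 give
$$\mathbb E\sum_Bi_B^{-1/6}\operatorname{KL}(B)\operatorname{side}B\le\sum_{i\ge1}\big(i^{-1/6}-(i+1)^{-1/6}\big)\,O\big((s+\log i)\Lambda\big)=O(s\Lambda).\qquad∎$$

### 5.4 Approximating the Imbalances

**Lemma 12** *For each color $t$ there are vectors $v_Q^t\in\mathcal V_Q^t$ with*
$$\mathbb E\sum_Q\|v_Q^t-u_Q^t\|=O(\eta s\Lambda).$$

*Proof* For a vector $z$ on $P\cap Q$ with sum zero, let $z(B)$ be its sum over $B$, and define
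$$\|z\|_*=\sum_{\text{boxes }B\subsetneq Q}|z(B)|\cdot\big|\operatorname{rep}B-\operatorname{rep}(\operatorname{parent}B)\big|.$$
Routing along the tree shows that $\|z\|\le\|z\|_*$. Also $\|\mathbf 1_p-\mathbf 1_{p'}\|_*=O(\operatorname{sep}(p,p'))$.

*Integrality.* Let $z$ be a vector on $\Pi_Q$ with sum $c_Q^t$, and let $v$ be its rounding for uniform $\zeta$. The portals in any box $B$ are consecutive. Hence $v(B)\in\{\lfloor z(B)\rfloor,\lceil z(B)\rceil\}$, and its mean is $z(B)$. Since $u_Q^t(B)$ is an integer,
$$\mathbb E_\zeta\,|v(B)-u_Q^t(B)|=|z(B)-u_Q^t(B)|.$$
So some rounding satisfies $\|v-u_Q^t\|_*\le\|z-u_Q^t\|_*$, and we may ignore integrality.

*Sixteen terms.* The indicator that a point lies outside $Q$ is the sum of the four indicators that it lies beyond a side, minus the four indicators that it lies beyond two adjacent sides. We treat tails and heads separately. Then $u_Q^t-c_Q^t\mathbf 1_{\operatorname{rep}Q}$ is a signed sum of sixteen vectors of the form
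$$z^*=\sum_{(p,e)}(\mathbf 1_p-\mathbf 1_{\operatorname{rep}Q}).$$
Each sum runs over the half-edges that leave $Q$ beyond one side or one corner. We approximate each $z^*$ by a side vector.

For a side, assign $(p,e)$ to the stop $(B,C)$ with $p\in C$ and $\operatorname{side}B=\min(\operatorname{side}Q,\ell(e))$. For a corner, use either of its two side trees and assign $(p,e)$ to the stop $(Q,C)$ with $p\in C$. Write $\hat p$ for the portal $\pi_Q(\operatorname{rep}C)$ of the assigned stop.

Let $\nu(x)$ be the number of half-edges assigned within the subtree of $x$. It is at most $N_Q$. For a side and an inner node other than $Q$, it is the count of Sect. 5.3.

For each frontier node $x$, let $\tilde\nu(x)$ be the largest threshold that is at most $\nu(x)$. Write $\tilde\nu(x)=\beta_x\nu(x)$ with $1-\eta/i_Q^2\le\beta_x\le1$. The resulting side vector $z$ satisfies
$$z-z^*=\sum_x\Big[\beta_x\Big(\nu(x)\operatorname{pred}(x)-\sum\mathbf 1_{\hat p}\Big)+\beta_x\sum(\mathbf 1_{\hat p}-\mathbf 1_p)-(1-\beta_x)\sum(\mathbf 1_p-\mathbf 1_{\operatorname{rep}Q})\Big].\tag{7}$$
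Here $x$ ranges over the frontier, and the inner sums run over the half-edges assigned within the subtree of $x$.

*The last two terms of (7).* Either $\hat p=\pi_Q(p)$ or $\hat p\in C$. Hence
$$\operatorname{sep}(p,\hat p)\le\operatorname{sep}(p,\pi_Q(p))+\operatorname{side}C.$$
For a side we have $\operatorname{side}C\le2\eta\min(\operatorname{side}Q,|e|)$. By (5), the two terms then cost $O(\eta|e|)$ per half-edge, in expectation and summed over all $Q$.

For a corner we have $\operatorname{side}C=\eta\operatorname{side}Q$. The coordinates of $\xi$ are independent, so a half-edge leaves its box of level $j$ beyond a corner with probability at most $\min(1,|e|^2/4^j)$. The additional expected cost is
$$O\Big(\sum_j\eta2^j\min(1,|e|^2/4^j)\Big)=O(\eta|e|).$$
In total the last two terms cost $O(\eta\Lambda)$.

*The first term of (7).* This term vanishes when $x$ is a stop, and it vanishes for corners. For an inner frontier node it telescopes:
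$$\nu(x)\operatorname{pred}(x)-\sum\mathbf 1_{\hat p}=\sum_{B}\ \sum_{x'\text{ child of }B}\big(\hat\nu(x')-\nu(x')\big)\operatorname{pred}(x'),$$
where $B$ ranges over the inner nodes in the subtree of $x$.

For fixed $B$, the coefficients sum to zero. The probability vectors $\operatorname{pred}(x')$ are supported on $\pi_Q(P\cap B)$, which either lies in $B$ or is a single point. So the contribution of $B$ has $\|\cdot\|_*$-norm $O(\operatorname{dev}(B)\operatorname{side}B)$.

A box $B$ contributes for $(Q,\sigma)$ only if it touches side $\sigma$ of $Q$ and lies at least $h_Q\ge h_B$ levels below $Q$. Condition on the grid at the level of $B$. Then $B$ touches side $\sigma$ of its $m$th ancestor with probability $2^{-m}$. The expected number of boxes $Q$ to which it contributes is thus at most
$$2\cdot2^{-h_B}\le2\eta\,i_B^{-2/3}.$$
By Lemma 11, the first terms have expected total $O(\eta s\Lambda)$. ∎

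### 5.5 Connectivity

Fix $t$. We construct the sets $Z_Q^t$ and the graphs $H_Q^t$ from $G_t$. Each link of $G_t$ is regarded as one edge.

**Patching.** Initially all edges of $G_t$ are *live*. For $j=0,\dots,J$, consider each pair of boxes of level $j$ joined by $m>\eta^{-2}$ live edges. Kill all but one of these edges, by a fixed rule. In each of the two boxes, add a *patch tree* on the ends of the $m$ edges. Patch edges are not counted as live. Nothing is killed at level 0, since two points are joined by at most three edges.

Let $L_j$ be the set of edges that are live after level $j$. Together with the patch trees added so far, it forms a connected graph $G^{(j)}$.

**Proxies.** If $(p,e)$ leaves $Q$, its *proxy in $Q$* is $\operatorname{rep}Q$ when $\operatorname{side}Q\le\eta|e|$, and $\pi_Q(p)$ otherwise. Let $\Psi$ be the sum of the distances from $p$ to its proxy, over all half-edges of $G_t$ and all boxes they leave. By (5) and a geometric series, $\mathbb E\Psi=O(\eta|G_t|)$.

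The *outlets* of a box $Q$ of level $j$ are the half-edges of $L_j$ that leave $Q$, together with $o_t$ if $o_t\in Q$. The point $o_t$ is its own proxy. Let $Z_Q^t$ be the set of proxies of the outlets. We regard the root as a node of level $J+1$ whose only outlet is $o_t$, and put $G^{(J+1)}=G^{(J)}$.

For a node $Q$ of level $j\ge1$, the graph $H_Q^t$ contains:

- (a) for each edge of $L_{j-1}$ joining two children of $Q$, a copy of that arc or link between its proxies in those children;
- (b) for each half-edge of $L_{j-1}$ leaving $Q$, a link from its proxy in the child to its proxy in $Q$;
- (c) for each patch tree added in $Q$ at level $j$, a minimum spanning tree of links on the corresponding proxies in $Q$.

Delete loops and repeated links. The groups of $Z_Q^t$ are given by the components of the local graph.

**Size.** Two boxes of level $j-1$ are joined by at most $\eta^{-2}$ edges of $L_{j-1}$. So (a) contributes $O(\eta^{-2})$ edges. For the same reason, only $O(\eta^{-4})$ half-edges in (b) have $\eta|e|<\operatorname{side}Q$. For all other half-edges in (b), the proxies are the representatives of $Q$ and of a child. Hence $H_Q^t$ and $Z_Q^t$ involve $O(\eta^{-4})$ points and $O(\eta^{-8})\le\kappa$ arcs.

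**Validity.** We claim by induction that outlets of $Q$ that are connected within $G^{(j)}[Q]$ have their proxies in one group. This is trivial at a leaf.

A path in $G^{(j)}[Q]$ consists of paths in the graphs $G^{(j-1)}[Q']$, joined by edges between children or by patch edges of level $j$. In the local graph, the former paths are represented by the groups of the children. The joining edges are represented by (a), or by (b) and (c). So outlets of children that are connected in $G^{(j)}[Q]$ have connected proxies in the local graph. Together with (b), this proves the claim.

Since $G^{(j)}$ is connected and contains $o_t$, every component of $G^{(j)}[Q]$ contains an outlet of $Q$. Thus every point of every $Z_{Q'}^t$ is connected to $Z_Q^t$. This is condition 3 of Definition 5. Conditions 1 and 2 hold by construction.

**Cost.** By Lemma 1, a tree in (c) for $m$ edges has length $O(2^j\sqrt m)$. This is $O(\eta2^j)$ per killed edge. An edge is killed at most once, and whether it is killed at level $j$ is known at that level. By Lemma 6, the trees in (c) have expected total length $O(\eta|G_t|)$.

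The links in (b) have total length $O(\Psi)$. The copies in (a) exceed their originals by $O(\Psi)$ in total.

It remains to transport $u_Q^t-\sum_{Q'}u_{Q'}^t-\partial H_Q^t$. For this we use the killed arcs between children of $Q$, and segments from the ends of the live arcs to their proxies. Every edge of $G_t$ joins different children of exactly one node. It is paid for at most once, either in (a) or in this transport.

With the vectors of Lemma 12 and the triangle inequality, color $t$ therefore has expected cost at most
$$(1+O(\eta))|G_t|+2\,\mathbb E\sum_Q\|v_Q^t-u_Q^t\|\le(1+O(\eta))|G_t|+O(\eta s\Lambda).$$
Sum over the at most $s$ colors and use (6). The expected cost is at most $|S|+O(\eta s^2\Lambda)=|S|+O(\Lambda/s)$. No customer has changed color. This proves Theorem 4. ∎

## 6 Proof of Main Theorems 1 and 2

Fix a sub instance, and let $S$ be the solution given by Lemma 3. Apply Theorems 4 and 5 to its plan. The list contains an entry of expected cost at most $(1+O(\epsilon))\mathrm{OPT}$ whose load matrix is within a factor $1+\eta$ of that of $S$.

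By Lemma 4 this entry admits a correction, so the entry chosen by the algorithm costs no more. By Lemmas 4 and 5 and by (1), the resulting tours have expected length at most $(1+O(\epsilon))\mathrm{OPT}$. Lemma 2 extends this guarantee to the whole input.

For every plan, $N\le n+2^{\mathrm{poly}}U\le2^{\mathrm{poly}}n$. Each of the $2^{\mathrm{poly}}$ plans is therefore processed in time $2^{\mathrm{poly}}n\log(2n)$, including the search for corrections. The sub instances partition the customers, and they are found by computing nearest depots and sorting. Summing over them gives the stated time. The deterministic statements are proved in Sect. 7.

### 6.1 Proof of Lemma 2

Let $\tau$ be a tour of an optimal solution. Let $\chi(\rho)$ be the number of times that $\tau$ visits a point with $r=\rho$. Since $r$ is 1-Lipschitz, $\int\chi(\rho)\,d\rho\le|\tau|$. The radii $\rho_i$ have intensity $d\rho/(a\rho)$, so
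$$\mathbb E\sum_i\rho_i\chi(\rho_i)\le|\tau|/a.$$

Each component of $\Omega_i$ contains a depot and has diameter at most $2|D|\rho_i$. Suppose $\tau$ serves a customer in $\Omega_{i+1}\setminus\Omega_i$. Take the maximal arcs of $\tau$ in $\Omega_{i+1}$, and close each of them through a depot of its component. If $\tau\subset\Omega_{i+1}$, take $\tau$ itself. Then replace each maximal arc of $\tau$ in $\Omega_i$ by two segments through a depot of its component.

This gives feasible tours for the sub instances of this layer. Their length is at most the length of $\tau$ in the layer plus $O(|D|)\big(\rho_i\chi(\rho_i)+\rho_{i+1}\chi(\rho_{i+1})\big)$. Sum over $i$ and $\tau$, and use $a=|D|/\epsilon$. ∎

### 6.2 Proof of Lemma 3

**Legs.** Starting at its depot, cut each optimal tour into *legs*. A leg that starts at $x$ has length $\lambda\bar r(x)$, except that the last leg may be shorter. Move each cut point $x$ other than the depot to a net point $z$ within distance $\mu\bar r(x)$.

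Each move costs $O(\mu/\lambda)=O(\epsilon)$ times the length of the preceding leg. The customers of a leg that now starts at $z$ are within $(\lambda+\mu)\bar r(x)\le2\lambda\bar r(z)$ of $z$.

**Few legs per tour.** Scan each tour. Whenever a net point $z$ has occurred $\lceil1/\mu\rceil+2$ times in the part retained so far, remove the loop from its first occurrence to its last. Make this loop a new tour by adding two empty legs between $z$ and its nearest depot.

The loop contains at least $1/\mu$ full legs that start at $z$. Their original total length is at least $\bar r(z)/(2\epsilon)$. Hence the new legs cost $O(\epsilon)\mathrm{OPT}$ altogether. After tours without customers are discarded, every tour follows an itinerary.

**Few itineraries.** The *kind* of a leg consists of its two endpoints and its load rounded up to a multiple of $\epsilon k/q$. There are $K=\mathrm{poly}$ kinds. At most $O(K/\epsilon)$ tours are longer than $\epsilon\,\mathrm{OPT}/K$. List each of these separately, with multiplicity one.

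The *pattern* $\psi$ of any other tour is its sequence of kinds. Let $|\psi|$ be the length of its itinerary. By Carathéodory's theorem for cones, there are real weights $x_\psi\ge0$, supported on at most $K$ of the occurring patterns, that give the same number of legs of each kind as these tours. In particular $\sum x_\psi|\psi|=O(\mathrm{OPT})$.

Take $\lceil x_\psi\rceil$ copies of each pattern in the support. Place the actual legs in positions of their kinds; there are enough positions. Each copy then has load at most $(1+\epsilon)k$.

Put $m_0=\lceil\epsilon U/(Kq\Delta_0)\rceil$. Give the itinerary of $\psi$ the multiplicity $m_\psi$ obtained by rounding $(1+\epsilon)\lceil x_\psi\rceil$ up to a multiple of $m_0$. Fill all empty positions with straight segments. The resulting solution fits this plan.

The added length is
$$\sum_\psi(m_\psi-x_\psi)|\psi|\le\sum_\psi\big(\epsilon x_\psi+3+(m_0-1)\big)|\psi|=O(\epsilon)\mathrm{OPT}.$$
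Here we used $|\psi|\le\epsilon\,\mathrm{OPT}/K$ for the second term and $|\psi|=O(q\Delta_0)$ for the third.

Every itinerary has length at least 1, so by (1) all multiplicities are $O(|D|\Delta_0U)$. Each is either 1 or a multiple of $m_0$, which leaves $2^{\mathrm{poly}}$ possible values. There are $2^{\mathrm{poly}}$ possible itineraries, and the plan lists $O(K/\epsilon)$ of them. We enumerate all such plans. ∎

### 6.3 Proof of Lemma 4

There are $2^{\mathrm{poly}}$ ways to select the classes. For each selection, finding the amounts is an integral flow problem whose nodes are the itineraries and whose arcs have capacities $\lfloor y_{t,c}/T\rfloor$.

To apply a move, let a path of color $t'$ that visits class $c$ make a closed detour along the chunk of $c$. After all detours are inserted, shortcut the paths. There are at most $T^2$ moves, and each costs at most $2\epsilon F/T^2$. The bound $y_{t,c}/T$ ensures that enough customers are available.

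Now suppose $y$ is within a factor $1+\eta$ of the matrix $y^*$ of a fitting solution. The two matrices have the same zero entries and the same column sums. In each class $c$, we can turn $y$ into $y^*$ by integral transfers $z_{t,t',c}$ from colors with a surplus to colors with a deficit. These satisfy $z_{t,t',c}\le\eta y_{t,c}$, and each receiver has $y_{t',c}>0$.

For each pair $(t,t')$ with a positive transfer, make its entire transfer in a class $c$ that maximizes $z_{t,t',c}$. The amount is at most $s\eta y_{t,c}\le y_{t,c}/T$. Every color ends with the same total load as in $y^*$, so this is a correction. ∎

### 6.4 Proof of Lemma 5

We treat each itinerary separately. Write $m=m_\theta$ and $R=R_\theta$. The paths of this itinerary have total length at least $mR$, and they serve at most $mk$ customers. Let $\beta=\max(1,\lfloor\epsilon k\rfloor)$, so that $\beta\ge\epsilon k/2$.

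**Splitting heavy paths.** Suppose a path from $z$ to $z'$ serves $x>\beta$ customers. Split them into at most $2x/\beta$ runs of at most $\beta$ consecutive customers. Close each run into a loop through $z$, and replace the path by the segment $zz'$.

By eligibility this costs $O(\lambda R)$ per run. The total is $O(\lambda Rmk/\beta)=O(\epsilon mR)$.

**Assembling tours.** Build $m$ tours one edge of the itinerary at a time, always giving paths of larger load to tours of smaller current load. Then give each loop in turn to a tour of least load.

Any two loads differ by at most $\beta$ throughout, and the final average is at most $k$. If $\beta=1$, all tours are feasible. Otherwise each tour exceeds $k$ by at most $\epsilon k$.

**Removing the excess.** A tour with excess $x>0$ has at least $1/\epsilon$ disjoint runs of $x$ consecutive customers. Remove the customers of the shortest such run, keeping all itinerary vertices on the tour. This run has at most an $\epsilon$ fraction of the length of the tour.

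The other tours have enough spare capacity for all removed customers. Filling them one after another splits the removed runs into at most $2m$ pieces. Each piece begins within $2\lambda R$ of an itinerary vertex, and its new tour visits that vertex. The tour goes from there along the piece and back. The total increase is $O(\lambda mR)$ plus an $O(\epsilon)$ fraction of the current length.

Sorting and a priority queue give the stated running time. ∎

## 7 Derandomization

The only random choices are $\omega$ and the shifts. As $\omega$ varies, the sub instances change only when some $\rho_i$ equals $r(p)$ for a customer $p$, or equals half the distance between two depots. So there are $O(n+|D|^2)$ cases to try.

For each plan there are $\Delta^2=2^{\mathrm{poly}}n^{O(1)}$ shifts. Trying all choices and keeping the best result is at least as good as the expectation. This proves the deterministic statements of Theorems 1 and 2. ∎

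## 8 Extension to Higher Dimensions

We prove Theorem 3. Fix $d\ge3$ and $0<\delta'<1/2$. Constants now depend on $d$ and $\delta'$. Apart from numerical constants, the proof changes in four places.

1. In Sect. 3.1, divide the grid spacings by $\sqrt d$. The net still has poly points, and $T$ balls produce $T^{O(d)}$ membership patterns. Spanning trees are computed in quadratic time.
2. Sides become facets. A box still touches a given facet of its parent with probability $1/2$. Inclusion–exclusion gives $2(3^d-1)$ terms in Definition 4 and Lemma 12. A term involving at least two facets is treated as a corner, and its probability is still at most $\min(1,|e|^2/4^j)$.
3. In Sect. 5.5, patch when two boxes are joined by more than $\eta^{-d}$ live edges. By Lemma 1, the charge per killed edge remains $O(\eta2^j)$. Take $\kappa=\eta^{-4d-1}$.
4. Set $h_Q=\lceil\log(i_Q^{1/2+\delta'}/\eta)\rceil$. In Lemma 11 the exponent $2/3$ becomes $1/2+\delta'$. In its proof, $7/6$ becomes $1+\delta'$ and $1/6$ becomes $\delta'$. Both series still converge.

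A frontier now has $s^{O(1)}i_Q^{(d-1)(1/2+\delta')}$ nodes, and $i_Q\le\mathrm{poly}+\log n$. The running time, including derandomization, is therefore
$$\exp\big(\mathrm{poly}\cdot(\log n)^{(d-1)(1/2+\delta')}\log\log(4n)\big).$$
Choosing $\delta'<\delta/d$ proves Theorem 3. ∎

## 9 Conclusion

For unit demands and one depot in the Euclidean plane, CVRP with arbitrary capacity has a randomized approximation scheme running in time $2^{\mathrm{poly}(1/\epsilon)}n\log n$. The same holds for any fixed number of depots. The degree of the polynomial in the exponent is large, and we have not tried to reduce it.

This paper does not give the bound $n\log n$ deterministically or for an unbounded number of depots. It also does not give polynomial time in every fixed dimension. The obstacle for our method is that a facet needs more than $(\log n)^{(d-1)/2}$ stored counts.

## References

1. Adamaszek, A., Czumaj, A., Lingas, A.: PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. Int. J. Found. Comput. Sci. 21(6) (2010). arXiv:0904.2576
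2. Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45(5), 753–782 (1998)
3. Asano, T., Katoh, N., Tamaki, H., Tokuyama, T.: Covering points in the plane by $k$-tours: towards a polynomial time approximation scheme for general $k$. In: STOC, pp. 275–283 (1997)
4. Cardon, S., Dommers, S., Eksin, C., Sitters, R., Stougie, A., Stougie, L.: A PTAS for the multiple depot vehicle routing problem. SPOR Reports (2008)
5. Charikar, M.: Similarity estimation techniques from rounding algorithms. In: STOC (2002)
6. Dantzig, G.B., Ramser, J.H.: The truck dispatching problem. Manag. Sci. 6(1), 80–91 (1959)
7. Das, A., Mathieu, C.: A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. Algorithmica 73, 115–142 (2015)
8. Few, L.: The shortest path and the shortest road through $n$ points. Mathematika 2, 141–144 (1955)
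9. Haimovich, M., Rinnooy Kan, A.H.G.: Bounds and heuristics for capacitated routing problems. Math. Oper. Res. 10(4), 527–542 (1985)
10. Indyk, P., Thaper, N.: Fast image retrieval via embeddings. In: Workshop on Statistical and Computational Theories of Vision (2003)
11. Jayaprakash, A., Salavatipour, M.R.: Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. ACM Trans. Algorithms 19(2) (2023). arXiv:2106.15034
12. Kisfaludi-Bak, S., Nederlof, J., Węgrzycki, K.: A Gap-ETH-tight approximation scheme for Euclidean TSP. In: FOCS (2021). arXiv:2011.03778
13. Mitchell, J.S.B.: Guillotine subdivisions approximate polygonal subdivisions. SIAM J. Comput. 28(4), 1298–1309 (1999)
14. Rao, S.B., Smith, W.D.: Approximating geometrical graphs via "spanners" and "banyans". In: STOC, pp. 540–550 (1998)
15. Sitters, R.: An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv:2507.15549 (2025)
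16. Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. J. Comput. Syst. Sci. 26(3), 362–391 (1983)
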